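# The Uplift Cost of Pricing Storage Uniformly in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uniform prices for rolling-window dispatch leave lost opportunity costs (LOCs) that are settled by out-of-the-market uplifts. We ask how large these uplifts must be in a convex single-bus market with $N$ storage units, bounded prices, and no ramp limits. Total LOC is the sum of the dispatch's regret and a pricing uplift that does not depend on the dispatch. We find the least worst-case long-run ratio of the pricing uplift to the hindsight value of storage in three settings. The ratio is exactly $1$ for fixed linear bids and fixed power limits when all units share their charging and discharging durations. It is $\Theta(\log N)$ for lossless zero-cost units with fixed symmetric power limits and arbitrary durations. It is exactly $N$ when convex bids and power limits vary over time. The upper bounds hold on every realization and use no forecasts. The lower bounds hold even if the operator knows the distribution of the data. Rolling-window locational marginal pricing has no finite ratio, even for one unit.

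**Index Terms**—Storage, real-time market, uniform pricing, lost opportunity cost, out-of-the-market uplift, competitive analysis.

## I. Introduction

We study how much uplift a real-time market with electric storage resources (ESRs) must pay if it posts one price for all participants in each interval.

Chen and Tong [1], extending [2], showed that uniform prices generally leave positive LOC under stochastic rolling-window dispatch. They also showed that the nonuniform temporal locational marginal price (TLMP) has zero LOC on every realization. They concluded that a market designer must choose between discriminating through uplifts and discriminating through prices.

That choice depends on a quantity their impossibility theorem does not measure. The large uplifts seen under the locational marginal price (LMP) might be a defect of LMP, which a better uniform price would almost remove. They might instead be inherent in posting any uniform price before the future is known. We show that both effects are present: LMP can be arbitrarily worse than necessary, and the necessary uplift can equal or exceed the entire saving that storage provides.

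### A. Summary of results and contributions

Consider a convex single-bus market with bounded prices and no ramp limits. Let $V^*$ be the cost saving that the ESRs achieve under optimal dispatch in hindsight. A pricing rule has *uplift factor* $\gamma$ if its total LOC exceeds that of the best ex-post uniform price by at most $\gamma V^*$ plus a constant independent of the horizon. We determine the best factor for the worst fleet in each of three classes.

| Fleet of $N$ ESRs | Best factor | Result |
|---|---|---|
| Time-varying convex bids and power limits | exactly $N$ | Theorem 1 |
| Fixed linear bids and limits, any efficiencies, common durations | exactly $1$ | Theorem 2 |
| Lossless, zero cost, fixed symmetric limits, any durations | $\Theta(\log N)$ | Theorem 3 |

The first two factors are attained by a *look-back price*, an average of marginal prices from re-dispatches of the past. The third is attained by a rule that keeps one virtual reservoir for each time scale of the fleet. The first two lower bounds hold even with perfect forecasts over any fixed window.

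The impossibility theorem of [1] rests on two ESRs having different bids. Theorem 2 shows that, with common durations, differences in fixed linear bids and efficiencies do not raise the worst-case factor above that of a single unit. Theorems 1 and 3 show that differences in availability and duration do raise it.

### B. Related work

The identity between total LOC and a duality gap underlies convex hull pricing [3]. Uniform real-time prices designed to reduce LOC appear in [4] and, with a stochastic model, in [5], which is closest to our objective. Prices for multi-stage stochastic dispatch are studied in [6]. The recent papers [7], [8] address make-whole payments. We know of no earlier matching upper and lower bounds on the LOC of real-time uniform prices with storage.

Our methods come from online optimization. Sellke's functional Steiner point is $(d+1)$-competitive for chasing convex functions in dimension $d$ [9]. The upper bound in Theorem 1 is his argument, applied to the dual of the dispatch problem. In one dimension the optimal ratio is $2$ [11], [12].

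Christianson [10] proved an $\Omega(d)$ lower bound for chasing convex bodies in every norm. That bound allows arbitrary convex requests, whereas a single bus generates a narrow family of requests and posts only one scalar. Theorems 2 and 3 beat the linear bound by using this structure. The lower bound in Theorem 1 uses a two-state recursion in the spirit of [13], [14].

Theorem 3 is related to Meyerson's parking permit problem [15], [16]. We adapt his lower-bound distribution and borrow the exponential response used in online covering. Our upper bound must also handle flows of both signs, which cancel across time scales. The discretization in Lemma 3 is a standard device of interpolation theory [17].

## II. Real-time Market Model

### A. Resources

The intervals are $t=1,\dots,T$, and $d_t\in\mathbb R$ is the inelastic net demand. Surplus is curtailed for free and shortage is covered at the price cap, normalized to $1$. Curtailment and shortage count as supply resources.

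Generators have convex offers, finite capacities, and no intertemporal constraints. The least cost $C_t(x)$ of supplying $x$ is therefore convex, with slope $0$ for sufficiently negative $x$ and slope $1$ for sufficiently large $x$. Prices lie in $[0,1]$.

ESR $i$ has capacity $B_i>0$, efficiencies $\xi_i^C,\xi_i^D\in(0,1]$, and initial state of charge (SOC) $e_{i0}$. Its constraints are
$$e_{it}=e_{i(t-1)}+\xi_i^Cg^C_{it}-g^D_{it}/\xi_i^D\in[0,B_i],\qquad 0\le g^C_{it}\le\bar g^C_{it},\qquad 0\le g^D_{it}\le \bar g^D_{it}.$$
Its bid-in cost is $f^D_{it}(g^D_{it})-f^C_{it}(g^C_{it})$. Here $f^D_{it}$ is convex and $f^C_{it}$ is concave; both vanish at zero and have slopes in $[0,1]$. As in [1], the constraint $g^C_{it}g^D_{it}=0$ is relaxed. Put $\Lambda=\sum_iB_i/\xi_i^C$.

The *data* of interval $t$ are its demand, offers, bids, and power limits. For a feasible dispatch $\mathbf g$, let $V(\mathbf g)$ be $\sum_tC_t(d_t)$ minus the total bid-in cost of $\mathbf g$. The *value of storage* is $V^*=\max_{\mathbf g}V(\mathbf g)$.

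### B. LOC and the pricing uplift

A resource's LOC is its maximum ex-post self-scheduling profit minus its profit under the dispatch. Let $Q_i(\boldsymbol\pi)$ be that maximum for ESR $i$ under prices $\boldsymbol\pi$, and define
$$\ell_t(\pi)=\max_x\{\pi x-C_t(x)\}-\pi d_t+C_t(d_t),\qquad G(\boldsymbol\pi)=\sum_t\ell_t(\pi_t)+\sum_iQ_i(\boldsymbol\pi).$$
Each $\ell_t$ is convex and continuous on $[0,1]$, with minimum zero.

**Lemma 1 (Decomposition of LOC).** *We have $\min_{\boldsymbol\pi}G=V^*$, and the total LOC of all resources is*
$$\mathrm{LOC}(\boldsymbol\pi,\mathbf g)=\big(G(\boldsymbol\pi)-V^*\big)+\big(V^*-V(\mathbf g)\big).$$

*Proof:* Appendix A.

The second term is the regret of the dispatch, which no uniform price can remove. We call the first term the *pricing uplift*. It vanishes for the best ex-post price and is independent of $\mathbf g$. Our results therefore apply to every dispatch policy, including stochastic rolling-window dispatch.

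**Definition 1.** A *real-time uniform price* sets $\pi_t$ from the fleet's fixed parameters and the data of intervals $1,\dots,t$. It has *uplift factor* $\gamma$ if
$$G(\boldsymbol\pi)-V^*\le\gamma V^*+A$$
for all horizons and data, where $A$ depends only on the fleet.

A fleet *forces* $\gamma$ if there is a distribution of data under which every real-time uniform price satisfies
$$\liminf_{T\to\infty}\tfrac1T\,\mathbb E\big[G(\boldsymbol\pi)-V^*-\gamma V^*\big]>0 .$$
The price may be randomized and may depend on the distribution. The fleet forces $\gamma$ *with preview $W$* if this remains true when $\pi_t$ may also use the exact data through interval $t+W-1$.

If a fleet forces $\gamma$, no rule has factor $\gamma$ for that fleet.

### C. SOC prices and the look-back price

For an SOC price $\psi$, let
$$q_{it}(\pi,\psi)=\max_{g^C,g^D}\Big\{\pi(g^D-g^C)-f^D_{it}(g^D)+f^C_{it}(g^C)+\psi\big(\xi_i^Cg^C-g^D/\xi_i^D\big)\Big\},$$
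where only the power limits are imposed. This function is nonnegative and jointly convex.

Fix a closed interval $\Psi_i\subseteq[-1/\xi_i^C,1]$ containing $0$ such that every $q_{it}(\pi,\cdot)$ is nonincreasing below $\Psi_i$ and nondecreasing above it. The whole interval qualifies, because charging is unprofitable below it and discharging is unprofitable above it. SOC prices are restricted to $\Psi_i$.

Write $\mathrm{TV}(\mathbf y)=\sum_s|y_{s+1}-y_s|$. For sequences over intervals $1,\dots,t$, set
$$H_s(\pi,\psi)=\ell_s(\pi)+\sum_iq_{is}(\pi,\psi_i),\qquad J_t(\boldsymbol\pi,\boldsymbol\psi)=\sum_{s\le t}H_s(\pi_s,\psi_s)+\sum_i\frac{B_i}2\mathrm{TV}(\boldsymbol\psi_i).$$

**Lemma 2 (SOC-price representation).** *For every $\boldsymbol\pi$, $\;|G(\boldsymbol\pi)-\min_{\boldsymbol\psi}J_T(\boldsymbol\pi,\boldsymbol\psi)|\le\Lambda$.*

*Proof:* Appendix A.

For $u\in[-1,1]^N$, consider
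$$w_t(u)=\min_{\boldsymbol\pi,\boldsymbol\psi}\Big\{J_t(\boldsymbol\pi,\boldsymbol\psi)+\sum_i\frac{B_i}2u_i\psi_{it}\Big\}.\tag{1}$$
This is the dual of a re-dispatch of the past with soft terminal SOC targets $B_i(1-u_i)/2$.

The objective is a sum of one-variable terms and convex functions of differences $y-cy'$ with $c>0$. It is thus submodular and has a coordinatewise least minimizer, which is monotone in $u$ [18]. Let $(\pi_t(u),\psi_t(u))$ be the interval-$t$ entries of that minimizer. The *look-back price* is $\pi_t=\mathbb E_u\,\pi_t(u)$, for a distribution of $u$ specified below.

## III. Optimal Uplift Factors

### A. Time-varying bids and limits

**Theorem 1 (General fleets).**

1. *With $u$ uniform on $[-1,1]^N$, the look-back price satisfies $G(\boldsymbol\pi)-V^*\le NV^*+(2N+3)\Lambda$ on every realization.*
2. *For every $N$, $W$, and $\gamma<N$, some fleet of $N$ lossless zero-cost ESRs with time-varying power limits forces $\gamma$ with preview $W$.*

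*Proof:* Appendices B and C.

### B. Fixed linear bids

Suppose the power limits are fixed and positive. Let $f^D_{it}(g)=c_i^Dg$ and $f^C_{it}(g)=c_i^Cg$, with $c_i^C\le\xi_i^C\xi_i^Dc_i^D$, the condition assumed in [1] with equality allowed. The charging and discharging durations of ESR $i$ are $B_i/(\xi_i^C\bar g_i^C)$ and $\xi_i^DB_i/\bar g_i^D$. Let $\rho\ge1$ be the largest ratio of two charging durations or of two discharging durations.

**Theorem 2 (Fixed linear bids).**

1. *For every such fleet, some real-time uniform price satisfies $G(\boldsymbol\pi)-V^*\le(2\rho-1)V^*+5\Lambda$ on every realization. For $\rho=1$ it is the look-back price with $u_1=\dots=u_N$ uniform on $[-1,1]$.*
2. *For every $N$, $W$, and $\gamma<1$, some such fleet with $\rho=1$ forces $\gamma$ with preview $W$.*

*Proof:* Appendix D.

### C. Many durations

Call an ESR *frictionless* if it is lossless, has zero bids, and has a fixed limit $P_i>0$ in both directions. We may assume $P_i\le B_i$, since a larger net injection is infeasible.

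**Theorem 3 (Frictionless fleets).**

1. *There is an absolute constant $C$ such that every frictionless fleet has a real-time uniform price satisfying, on every realization,*
$$G(\boldsymbol\pi)\le C\log\big(1+\min\{2N,\;2+\log_4\rho\}\big)\,(V^*+\Lambda).$$
2. *For every $N\ge3$, some frictionless fleet of $N$ ESRs forces every $\gamma<\frac1{12}\log_2(N-1)-1$.*

*Proof:* Appendices E and F.

## IV. An Example for LMP

Rolling-window LMP has no finite factor, even with perfect forecasts over its window of $W$ intervals.

Take no generators and one initially empty ESR with zero bids, $B=\bar g^C=\bar g^D=1$, $\xi^C=1/2$, and $\xi^D=1$. Each day has $W$ intervals of demand $-\delta$ followed by $W$ intervals of demand $\delta$, where $0<\delta<1/W$.

In the first interval of a day the window contains only surplus, so LMP is $0$. Charging from shortage is strictly wasteful. The ESR therefore enters the second half of the day with at most $W\delta/2$ and ends the day empty. At the start of that half, the window's demand exceeds the stored energy, so LMP is $1$.

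Self-scheduling earns at least $1/2$ per day, while $V^*$ is at most $W\delta$ per day. The factor of LMP is thus at least $1/(2W\delta)-1$, which is unbounded as $\delta\to0$. The look-back price has factor $1$ for this ESR.

## V. Conclusions

Under uniform real-time pricing, the worst-case uplift is at least as large as the value of storage, even if the dispatch is optimal in hindsight. It can nevertheless be capped without forecasts, and the cap depends on the durations and availability of the fleet. These factors measure what a designer pays, in the worst case, for declining a nonuniform price such as TLMP.

The lower bounds that grow with $N$ use capacities and horizons at least exponential in $N$. The one in Theorem 1 also needs time-varying power limits, which [1] holds fixed. The constants in Theorem 3 are not optimized. For fixed linear bids with both frictions and widely spread durations, we prove only the upper bound $\min\{N,2\rho-1\}$. Networks, ramp limits, and strategic bidding are not treated.

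## VI. Appendix

### A. Proofs of Lemmas 1 and 2

By power balance, the realized profits of all resources sum to $\sum_t(\pi_td_t-C_t(d_t))+V(\mathbf g)$. Subtracting this from the sum of maximum profits gives $G(\boldsymbol\pi)-V(\mathbf g)$.

Conjugate duality gives $C_t(d_t)-C_t(d_t-x)=\min_\pi\{\ell_t(\pi)+\pi x\}$. Apply this with $x$ the total ESR injection. Exchanging the maximum over ESR schedules with the minimum over prices gives $V^*=\min G$. This proves Lemma 1.

For Lemma 2, drop the index $i$ and dualize the SOC equations. With $\psi_{T+1}=0$,
$$Q(\boldsymbol\pi)=\inf_{\boldsymbol\psi\in\mathbb R^T}\Big\{\sum_tq_t(\pi_t,\psi_t)+S(\boldsymbol\psi)\Big\},\qquad S(\boldsymbol\psi)=e_0\psi_1+B\sum_{t=1}^T(\psi_{t+1}-\psi_t)^+ .$$
We have $S\ge0$, because $By^+\ge e_0y$ for all $y$.

Let $\boldsymbol\psi'$ be $\boldsymbol\psi$ clipped to $\Psi$. Both clipping and its remainder are nondecreasing maps that fix $0$. Hence $S(\boldsymbol\psi)=S(\boldsymbol\psi')+S(\boldsymbol\psi-\boldsymbol\psi')\ge S(\boldsymbol\psi')$. Clipping does not increase $q_t$ either, so the infimum may be restricted to $\Psi^T$. There,
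$$\Big|S(\boldsymbol\psi)-\frac B2\mathrm{TV}(\boldsymbol\psi)\Big|=\Big|\Big(e_0-\frac B2\Big)\psi_1+\frac B2|\psi_T|\Big|\le \frac{B}{\xi^C} .$$
Summing over the ESRs completes the proof. ∎

### B. Proof of Theorem 1, part 1

We follow [9]. Set $w_0(u)=\min_\psi\sum_iB_iu_i\psi_i/2\ge-\Lambda/2$ and $\Delta_t=w_t-w_{t-1}$.

Since $|u_i|\le1$, we have $|\psi_{it}-\psi_{i(t-1)}|+u_i\psi_{it}\ge u_i\psi_{i(t-1)}$. Deleting the last interval from the minimizer of (1) therefore gives the first inequality below. Lemmas 1 and 2 give $w_T\le V^*+3\Lambda/2$, and hence the second:
$$\Delta_t(u)\ge H_t(\pi_t(u),\psi_t(u))\ge0,\qquad\sum_t\Delta_t(u)\le V^*+2\Lambda\quad\text{for all }u.\tag{2}$$

Put $\psi_t=\mathbb E_u\psi_t(u)$. Jensen's inequality and (2) give $\sum_tH_t(\pi_t,\psi_t)\le V^*+2\Lambda$.

The function $w_t$ is concave and Lipschitz, with supergradient $(B_i\psi_{it}(u)/2)_i$. Integrating in $u_i$ gives, for $t\ge2$,
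$$\frac{B_i}2|\psi_{it}-\psi_{i(t-1)}|=|\mathbb E\,\partial_i\Delta_t|\le\tfrac12\mathbb E[\Delta_t\mid u_i=1]+\tfrac12\mathbb E[\Delta_t\mid u_i=-1].$$
By (2), the sum over $t$ is at most $V^*+2\Lambda$ for each $i$. Thus $J_T\le(N+1)(V^*+2\Lambda)$, and Lemma 2 gives the claim. ∎

### C. Proof of Theorem 1, part 2

There are no generators, so $\ell_t(\pi)=d_t^+-\pi d_t$. Take $\Psi_i=[0,1]$. For an integer $m\ge2^N$, put
$$n=m^2,\qquad M_k=(n/2)^k,\qquad B_k=mM_{k-1}.$$
All $o(\cdot)$ terms refer to $m\to\infty$ with $N$ fixed.

**Construction.** Demands and power limits are zero unless specified. There are two elementary pieces.

- A *transfer* $a\to b$ is one interval in which $a$ may discharge $1$ and $b$ may charge $1$. We allow $a$ to be a symbol "source", meaning $d_t=-1$, or $b$ to be a symbol "sink", meaning $d_t=1$.
- A *test* of ESR $k$ is one interval in which both of its limits equal $B_k$, followed by $W$ empty intervals.

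A $0$-block from $a$ to $b$ is one transfer. A $k$-block from $a$ to $b$ consists of an initial test of $k$ followed by $n$ steps. Each step has a mode, C or D, and the first mode is a fair coin.

A step contains a fresh $(k-1)$-block, from $a$ to $k$ in mode C and from $k$ to $b$ in mode D. It ends with a test of $k$. The mode then flips with probability $Y/B_k$, where $Y\le n^{k-1}\le B_k$ counts the transfers in this step that involve $k$. The days are independent $N$-blocks from source to sink, and they have a fixed length.

Each end of a $k$-block is involved in $M_k$ transfers on average. Indeed, if this holds for $k-1$, the mode flips with probability $M_{k-1}/B_k=1/m$ from either state. The modes then form a stationary symmetric Markov chain, so each end has mean count $nM_{k-1}/2=M_k$.

**Every real-time price has large $G$.** Give ESR $k$ the following self-schedule. It performs every transfer that involves it. In each test it moves to SOC $0$ if its next mode is C, and to $B_k$ if its next mode is D. This is feasible because $Y\le B_k$.

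In the test that ends a D step, it discharges $B_k-Y$ with probability $Y/B_k$ and otherwise charges $Y$. The mean injection is zero, and the same holds after a C step. The empty intervals hide the flip from the price, so these tests have zero expected profit.

The transfers earn $\sum_t\pi_td_t$ in total. The initial tests cost at most $\sum_kn^{N-k}B_k\le2^{N+1}M_N/m$ per day. Adding $\sum_t\ell_t(\pi_t)$ gives, per day,
$$\mathbb E\,G\ge\mathbb E\sum_td_t^+-o(M_N)=(1-o(1))M_N.\tag{3}$$

**The value of storage is small.** For a $k$-block, fix labels $\psi_a=0$ and $\psi_b=1$ at its ends. Let $\Phi$ be the minimum, over $\{0,1\}$-valued sequences $\boldsymbol\psi_1,\dots,\boldsymbol\psi_k$, of
$$\sum_{\text{transfers }a'\to b'}(\psi_{b't}-\psi_{a't})^++\sum_{j\le k}\frac{B_j}2\mathrm{TV}(\boldsymbol\psi_j).$$
Constant labels show that $\Phi\le n^k$. We prove by induction that
$$\mathbb E\,\Phi\le\Big(\frac1{k+1}+o(1)\Big)M_k.\tag{4}$$
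The case $k=0$ is immediate.

For $k\ge1$, run an auxiliary walk $z_j$ on $\{0,\dots,L\}$, where $L=km$. It moves up by one in a C step and down by one in a D step. If the move would leave the range, the walk stays put and the step is *blocked*.

The chain formed by $z_{j-1}$ and the mode of step $j$ has a stationary law with weight $1$ on each of its $2L$ unblocked states and weight $m-1$ on each of its two blocked states. To check this, note that an interior position receives weight $1$ in each mode. An endpoint receives weight $m$ in one mode, and a fraction $1/m$ of it flips.

Start the chain in this law. The number $\nu$ of unblocked D steps then has mean $nL/(2(L+m-1))$.

Set $y_j=1$ if the first blocked step at or after $j$ exists and has mode D, and set $y_j=0$ otherwise. Call step $j$ *cut* if it has mode C and $y_j=1$, or mode D and $y_j=0$. Blocked steps are never cut. The sequence $y$ rises after step $j$ only if $z_j=L$, and falls only if $z_j=0$. If it rises $r$ times, summation by parts gives
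$$\#\{\text{cut steps}\}-\nu=\sum_jy_j(z_j-z_{j-1})\le L-Lr.\tag{5}$$

Hold $\psi_k=y_j$ during step $j$. In a cut step the sub-block has end labels $(0,1)$, and we use its optimal labels at cost $\Phi_j$. In any other step its end labels agree, and constant labels cost nothing. Joining the labels of consecutive sub-blocks costs at most $\sum_{j<k}B_j=o(M_{k-1})$ per step. ESR $k$ contributes at most $B_k(r+1)$.

Condition on all flips of this block, its first mode, and $z_0$. If no flip follows step $j$, the conditional mean of $\Phi_j$ is at most $\mathbb E\Phi_j/(1-1/m)$. Steps followed by a flip contribute at most $(n/m)n^{k-1}=o(M_k)$ in expectation. Since $B_k=LM_{k-1}/k$, the induction hypothesis and (5) give
$$\mathbb E\,\Phi\le\frac{M_{k-1}}k\,\mathbb E\big[\#\{\text{cut steps}\}+Lr\big]+o(M_k)\le\frac{M_{k-1}}k\cdot\frac{nk}{2(k+1)}+o(M_k).$$
This is (4).

Use the optimal labels on each day. Set $\pi_t=\psi_{a't}$ in a transfer $a'\to b'$, and $\pi_t=\psi_{kt}$ in a test of $k$. Then $H_t=(\psi_{b't}-\psi_{a't})^+$ in transfers and $H_t=0$ elsewhere. Joining consecutive days costs at most $\sum_kB_k=o(M_N)$.

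By Lemmas 1 and 2, $\mathbb EV^*$ is at most $(1/(N+1)+o(1))M_N$ per day, plus a constant. Together with (3), this forces any $\gamma<N$ once $m$ is large. ∎

### D. Proof of Theorem 2

We use the following comparison principle [18]. The least minimizer of a continuous submodular function on a box does not increase when continuous nondecreasing one-variable terms are added, or when the endpoints of the box are lowered. It does not decrease when continuous nonincreasing one-variable terms are added.

First let $\rho=1$. Define the thresholds $y_i^D=c_i^D+\psi_i/\xi_i^D$ and $y_i^C=c_i^C+\xi_i^C\psi_i$. Then
$$q_i=\bar g_i^D(\pi-y_i^D)^++\bar g_i^C(y_i^C-\pi)^+.$$
We have $y_i^C=\lambda_i(y_i^D)$, where $\lambda_i(y)=c_i^C+\xi_i^C\xi_i^D(y-c_i^D)$ is increasing and satisfies $\lambda_i(y)\le y$ for $y\ge0$. We may therefore take $\Psi_i=\{\psi_i:0\le y_i^D\le1\}$. In this proof $u$ is a scalar.

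**One price lies between the thresholds of all ESRs.** Fix $|u|<1$ and $t\ge2$, and take the least minimizer of (1) for horizon $t-1$. Given its prices $\boldsymbol\pi$, each $\boldsymbol\psi_i$ is the least minimizer of the terms that involve ESR $i$.

Let $1/a^D$ and $1/a^C$ be the common durations, and put
$$F(\mathbf y;\mathbf p,\mathbf p')=\sum_{s<t}\big[a^D(p_s-y_s)^++a^C(y_s-p'_s)^+\big]+\tfrac12\mathrm{TV}(\mathbf y)+\tfrac u2y_{t-1}.$$
Up to a positive factor and an additive constant, the terms of ESR $i$ equal each of the following:

- $F(\mathbf y_i^D;\boldsymbol\pi,\lambda_i^{-1}(\boldsymbol\pi))$, on the box $[0,1]^{t-1}$;
- $F(\mathbf y_i^C;\lambda_i(\boldsymbol\pi),\boldsymbol\pi)$, on the lower box $[\lambda_i(0),\lambda_i(1)]^{t-1}$.

Lowering $\mathbf p$ or $\mathbf p'$ adds nondecreasing one-variable terms to $F$. So the least minimizer $\mathbf y^\circ$ of $F(\cdot;\boldsymbol\pi,\boldsymbol\pi)$ on $[0,1]^{t-1}$ satisfies $\mathbf y_i^C\le\mathbf y^\circ\le\mathbf y_i^D$ for every $i$. Consequently
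$$q_i\big(y^\circ_{t-1},\psi_{i(t-1)}(u)\big)=0\quad\text{for all }i.\tag{6}$$

**The SOC prices move together.** Split $\ell_t$ at a minimizer as $\ell^\uparrow+\ell^\downarrow$, a nonnegative nondecreasing part plus a nonnegative nonincreasing part. Let $w^0\le w^1\le w^2=w_t$ be the values of (1) with $\ell_t$ replaced by $0$, $\ell^\uparrow$, and $\ell_t$, respectively. Let $\psi^0(u),\psi^1(u),\psi^2(u)$ be the final SOC prices of the least minimizers.

By (6), the minimizer for horizon $t-1$ extends to interval $t$ at no cost in the first problem. Hence $w^0=w_{t-1}$, also at $u=\pm1$ by continuity.

For $|u|<1$, any change of SOC price in the last interval strictly increases the cost. Every minimizer of the first problem therefore repeats the final SOC prices of a minimizer for horizon $t-1$. It follows that $\psi^0(u)=\psi_{t-1}(u)$.

The comparison principle gives $\psi^0\ge\psi^1\le\psi^2$ in all coordinates. Thus, for $j=1,2$,
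$$\sum_i\frac{B_i}2\big|\mathbb E(\psi_i^j-\psi_i^{j-1})\big|=\Big|\mathbb E\frac{d}{du}(w^j-w^{j-1})\Big|\le\frac12\sum_{u=\pm1}(w^j-w^{j-1})(u).$$
Sum over $j$ and $t$ and apply (2). The variation terms of the whole fleet total at most $V^*+2\Lambda$. The terms $H_t$ have the same bound, as in Appendix B. Lemma 2 gives $G\le2V^*+5\Lambda$.

**General $\rho$.** Raise the power limits, each by a factor at most $\rho$, until the charging durations agree and the discharging durations agree. Use the price of this enlarged fleet. Enlargement only increases $G$. Any schedule of the enlarged fleet, divided by $\rho$, is feasible for the original fleet. By concavity of the saving, the enlarged fleet has value at most $\rho V^*$. This proves part 1.

**Lower bound.** Take the construction of Appendix C with $N=1$, but fix both power limits at $B_1$ throughout. The self-schedule remains feasible, so (3) holds. Setting $\pi_t=\psi_{1t}$ in every interval gives the same costs $H_t$ as before, so the bound on $V^*$ also holds. Splitting this ESR into $N$ equal parts proves part 2. ∎

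### E. Proof of Theorem 3, part 1

For frictionless ESRs, $q_i=P_i|\pi-\psi|$. Hence $\min_{\boldsymbol\psi}J_T=\sum_t\ell_t(\pi_t)+R(\boldsymbol\pi)$, where
$$R(\mathbf b)=\sum_i\min_{\boldsymbol\psi}\Big\{P_i\|\mathbf b-\boldsymbol\psi\|_1+\frac{B_i}2\mathrm{TV}(\boldsymbol\psi)\Big\}.$$
We first replace the fleet by one with separated time scales. We then solve the pricing problem at a single price level and integrate over levels.

**Lemma 3 (Separated scales).** *There are $K\le\min\{2N,2+\log_4\rho\}$ positive pairs $(p_k,F_k)$ with $F_{k+1}\ge2F_k$, $\;p_{k+1}\le\min\{p_k/2,F_k\}$, and $F_K\le\Lambda$, such that*
$$\hat R(\mathbf b):=\sum_{k=1}^K\min_{\boldsymbol\psi}\{p_k\|\mathbf b-\boldsymbol\psi\|_1+F_k\mathrm{TV}(\boldsymbol\psi)\}$$
*satisfies $R/2\le\hat R\le4R$ for every horizon.*

*Proof.* Put $D_i=B_i/(2P_i)\ge1/2$ and $f(L)=\sum_iP_i\min\{L,D_i\}$. Let $L_1=\min_iD_i$, and write $F_k=f(L_k)$ and $p_k=F_k/L_k$. Let $L_{k+1}$ be the least $L$ with $f(L)\ge2F_k$ and $f(L)/L\le p_k/2$. Stop when no such $L$ exists. Since $L_k\ge1/2$, we have $p_{k+1}\le F_k$.

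Also $L_{k+1}\ge4L_k$, and only $L_K$ can reach $\max_iD_i$. Hence $K\le2+\log_4\rho$.

An affine piece $A+PL$ of $f$ with $P>0$ contains at most two of the $L_k$. Indeed, if it contained $L_k,L_{k+1},L_{k+2}$, then $F_{k+1}>2A$, and so $p_{k+1}<2P\le2p_{k+2}$, a contradiction. Hence $K\le2N$.

Let $\hat f(L)=\sum_k\min\{p_kL,F_k\}$. On $[L_k,L_{k+1}]$ we have $\hat f\le2F_k+2p_{k+1}L\le4f$. One of the two conditions defining $L_{k+1}$ is tight, so $f\le2\max\{F_k,p_{k+1}L\}\le2\hat f$ there. The same bounds hold below $L_1$, where $f=p_1L$, and above $L_K$, where $F_K\le f<2F_K$.

Finally, $\kappa(L)=\min_{\boldsymbol\psi}\{\|\mathbf b-\boldsymbol\psi\|_1+L\,\mathrm{TV}(\boldsymbol\psi)\}$ is concave, piecewise linear, nondecreasing, and bounded, with $\kappa(0)=0$. It can therefore be written as $\sum_j\mu_j\min\{L,l_j\}$ with $\mu_j\ge0$. Then $R(\mathbf b)=\sum_iP_i\kappa(D_i)=\sum_j\mu_jf(l_j)$, and likewise $\hat R(\mathbf b)=\sum_j\mu_j\hat f(l_j)$. ∎

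The function $\hat R$ is a seminorm that vanishes on constants and does not increase under clipping. Put $p_{K+1}=0$. Choosing $\boldsymbol\psi=\mathbf z$ in the first $k$ terms and $\boldsymbol\psi=0$ in the others gives
$$\hat R(\mathbf z)\le2F_k\mathrm{TV}(\mathbf z)+2p_{k+1}\|\mathbf z\|_1.\tag{7}$$

**Lemma 4 (One price level).** *Let $\beta=\ln(1+16K)$. For real inputs $s_t$, define $\Gamma(\mathbf b)=\sum_t(|s_t|-s_tb_t)+\hat R(\mathbf b)$. There is a rule that chooses $b_t\in[-1,1]$ from $s_1,\dots,s_t$ and satisfies*
$$\Gamma(\mathbf b)\le C'\beta\,\big(\Gamma(\mathbf b^*)+F_K\big)\quad\text{for all }\mathbf b^*\in[-1,1]^T,$$
*where $C'$ is an absolute constant.*

*Proof.* **The rule.** Put $\varepsilon=1/(2K)$. Let $a$ be the odd function with $a(z)=z+\beta^{-1}\ln(1+z/\varepsilon)$ on $[0,8]$, so that $a(8)=9$.

Reservoir $k$ has signed content $A_k\in[-9F_k,9F_k]$, initially zero. Its *height* $z_k$ is defined by $A_k=F_ka(z_k)$ and varies continuously. Let $\hat z_k$ be the multiple of $\varepsilon$ most recently visited by $z_k$, and let $\tilde z_k=\operatorname{sign}(\hat z_k)(|\hat z_k|-\varepsilon)^+$. Then $|\tilde z_k-z_k|\le2\varepsilon$ and $|\tilde z_k|\le|z_k|$.

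In interval $t$, let $\sigma=\operatorname{sign}(s_t)$ and perform three operations.

1. *Pour.* Move $x_t$ continuously from $0$ in direction $\sigma$. Add the same amount to every $A_k$, spilling whatever would leave its range. Stop as soon as $|x_t|=\min\{|s_t|,p_1\}$ or $\sigma\sum_kz_k\ge2$.
2. *Post.* If $|x_t|=p_1$, set $b_t=\sigma$. Otherwise let $b_t$ be $\sum_k\tilde z_k$ clipped to $[-1,1]$.
3. *Drain.* Move each $A_k$ toward zero by $\min\{|A_k|,p_{k+1}\}$.

Let $M=\sum_t|x_t|$, and let $\tilde{\mathbf z}_k$ be the sequence of values of $\tilde z_k$ at the posting times. If $x_t\ne s_t$, then $b_t=\sigma$, because $2-2\varepsilon K=1$. Hence
$$\sum_t(|s_t|-s_tb_t)\le2M.\tag{8}$$

**An energy bound.** Let $O_k$ be the total volume spilled from reservoir $k$. Let $Y_k$ be the integral of $|z_k|$ against its drained volume.

The potential $\int_0^{A_k}z_k\,dA$ starts at zero and stays nonnegative. Its total change is $\int z_k\,dx-8O_k-Y_k$. Pouring occurs only while $\sigma\sum_kz_k<2$, so
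$$\sum_k(Y_k+8O_k)\le2M.\tag{9}$$

**Size of the heights.** If $\tilde z_k\ne0$ at a posting time, then $z:=|z_k|\ge\varepsilon$. Hence $a(z)-a(z/2)\ge\beta^{-1}\ln(4/3)\ge1/(4\beta)$. Since $p_{k+1}\le F_k$, the next drain removes at least $p_{k+1}/(4\beta)$ at heights of magnitude at least $z/2$. Therefore
$$\sum_kp_{k+1}\|\tilde{\mathbf z}_k\|_1\le8\beta\sum_kY_k\le16\beta M.\tag{10}$$

**Variation of the heights.** A *descent* is a change of $|\hat z_k|$ from $(j+1)\varepsilon$ to $j\varepsilon$ with $j\ge1$. If reservoir $k$ has $n_k$ descents, then $\mathrm{TV}(\tilde{\mathbf z}_k)\le2\varepsilon n_k+8$.

Consider a descent at positive height; negative heights are symmetric. Its span runs from the last visit to $(j+1)\varepsilon$, at an instant $\tau_0$, to the arrival at $j\varepsilon$. Spans of the same reservoir do not overlap. Nothing spills from the reservoir during the span, and $A_k$ falls by
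$$\varepsilon F_k+\frac{F_k}\beta\ln\frac{j+2}{j+1}\ge\varepsilon F_k+\frac{F_k}{3\beta j}.$$

If the drain removes at least $F_k/(3\beta j)$ during the span, the descent adds at least $\varepsilon F_k/(3\beta)$ to $Y_k$. By (9), such descents contribute at most $6\beta M$ to $\sum_k\varepsilon F_kn_k$.

Otherwise the cumulative signed pour $X$ falls by at least $\varepsilon F_k$ over the span. For each $r\in[\varepsilon F_k/2,\varepsilon F_k]$, let reservoir $k$ *mark* the first instant after $\tau_0$ at which $X=X(\tau_0)-r$. These instants carry poured volume $\varepsilon F_k/2$.

Suppose such an instant $\tau$, interior to a pour, is also marked by reservoir $l$. The pour is negative, so $A_l(\tau)>0$. Let $\tau'$ be the last zero of $A_l$ before $\tau$. On $[\tau',\tau]$, draining and spilling only lower $A_l$, so $X-A_l$ is nondecreasing. Thus $X(\tau')<X(\tau)$. Since $X\ge X(\tau)$ on $[\tau_0,\tau]$, we have $\tau'<\tau_0$, and so
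$$9F_l\ge A_l(\tau_0)>X(\tau_0)-X(\tau)\ge\varepsilon F_k/2 .$$

Any two reservoirs that mark $\tau$ therefore satisfy $F_k<36KF_l$. At most $1+\log_2(36K)\le3\beta$ reservoirs can mark it. These descents thus also contribute at most $6\beta M$, and
$$\sum_kF_k\mathrm{TV}(\tilde{\mathbf z}_k)\le24\beta M+16F_K.\tag{11}$$

Posting $\sigma$ when $|x_t|=p_1$ changes one entry by at most $2$, which adds at most $4p_1=4|x_t|$ to $\hat R$. Combining this with (7), (8), (10), and (11) gives
$$\Gamma(\mathbf b)\le86\beta M+32F_K.\tag{12}$$

**Comparison with $\mathbf b^*$.** Let $\boldsymbol\psi_k\in[-1,1]^T$ attain the $k$th minimum in $\hat R(\mathbf b^*)$. Put $\boldsymbol\psi_{K+1}=0$ and $\boldsymbol\zeta_k=\boldsymbol\psi_k-\boldsymbol\psi_{k+1}$, so that $\mathbf b^*=(\mathbf b^*-\boldsymbol\psi_1)+\sum_k\boldsymbol\zeta_k$.

For each $k$, the pour $x_t$ equals the change in $A_k$ plus the signed drain and spill. Summation by parts gives
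$$\mathbf x\cdot\boldsymbol\zeta_k\le9F_k\big(\mathrm{TV}(\boldsymbol\zeta_k)+2\big)+p_{k+1}\|\boldsymbol\zeta_k\|_1+2O_k .$$
Also $\mathbf x\cdot(\mathbf b^*-\boldsymbol\psi_1)\le p_1\|\mathbf b^*-\boldsymbol\psi_1\|_1$. Add these inequalities. The triangle inequality, the separation of scales, and the bound $\sum_kO_k\le M/4$ from (9) yield
$$\mathbf x\cdot\mathbf b^*\le14\hat R(\mathbf b^*)+36F_K+M/2 .$$

Each $x_t$ lies between $0$ and $s_t$, so $M-\mathbf x\cdot\mathbf b^*\le\sum_t(|s_t|-s_tb_t^*)$. Hence $M\le28\Gamma(\mathbf b^*)+72F_K$. With (12), this proves the lemma. ∎

**The price.** For each level $v\in(0,1)$, run Lemma 4 on $s_t(v)=-\ell_t'(v)$, using right derivatives. Call its cost $\Gamma_v$ and its output $b_t(v)$, which is measurable in $v$. Post
$$\pi_t=\int_0^1\frac{1+b_t(v)}2\,dv .$$

Because $\ell_t$ is convex with minimum zero,
$$\ell_t(\pi)=\frac12\int_0^1\big(|s_t(v)|-s_t(v)\operatorname{sign}(\pi-v)\big)\,dv .$$
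Since $s_t(\cdot)$ is nonincreasing, $\operatorname{sign}(\pi_t-\cdot)$ maximizes $\int s_tb$ among $[-1,1]$-valued functions $b$ with the same integral as $b_t$. Together with the seminorm property, this gives
$$\sum_t\ell_t(\pi_t)+\hat R(\boldsymbol\pi)\le\frac12\int_0^1\Gamma_v(\mathbf b(v))\,dv .$$

Let $\boldsymbol\pi^*$ minimize $G$, and put $b^*_t(v)=\operatorname{sign}(\pi_t^*-v)$. Threshold the minimizers in $\hat R(\boldsymbol\pi^*)$ at $v$ in the same way. For $y,y'\in[0,1]$ we have $\int_0^1|\operatorname{sign}(y-v)-\operatorname{sign}(y'-v)|\,dv=2|y-y'|$. Hence, by Lemmas 1–3,
$$\frac12\int_0^1\Gamma_v(\mathbf b^*(v))\,dv\le\sum_t\ell_t(\pi_t^*)+\hat R(\boldsymbol\pi^*)\le4(V^*+\Lambda).$$
Integrate Lemma 4 over $v$, and then apply $R\le2\hat R$ and Lemma 2. This gives $G(\boldsymbol\pi)\le C\log(1+K)(V^*+\Lambda)$. ∎

### F. Proof of Theorem 3, part 2

The demand process is adapted from [15]. Let $n=N-1$. There are no generators, and the ESRs $k=0,\dots,n$ start empty.

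**Construction.** A $0$-block is one interval; set $T_0=\tau_0=1$. A $k$-block consists of $n$ slots. Each slot is a *pause* of $\tau_k=4^kT_{k-1}$ intervals followed by a $(k-1)$-block. The length of a $k$-block is $T_k=n(\tau_k+T_{k-1})$. Put $B_k=2^k$ and $P_k=2^k/\tau_k$. Then $T_k\sum_{j>k}P_j\le1$.

In an *active* $k$-block, the first $\min\{\nu,n\}$ slots and their sub-blocks are active. Here $\nu$ is drawn independently for each block, with $\Pr(\nu=j)=2^{-j}$ for $j\ge1$.

A day consists of $\tau_n$ intervals of demand $-P_n$ followed by an active $n$-block. Within that block, demand is $1$ in active $0$-blocks and $0$ elsewhere. Days are independent.

**Every real-time price has large $G$.** Use the following self-schedules.

- ESR $n$ fills during the initial surplus.
- In the pause of each active slot of a $k$-block, ESR $k-1$ fills at a constant rate.
- In the pause of the last active slot of a $k$-block, ESR $k$ empties at rate $P_k$.
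- ESR $0$ empties in each active $0$-block.

ESR $k$ is full at the start of each active $k$-block and empty at its end. The rates respect the limits because $\tau_k\ge\tau_{k-1}$. The schedules are therefore feasible.

Given the past demands and that the current slot is active, this slot is the last active one with probability at least $1/2$. The conditional mean injection during its pause is thus at least $(2^k/2-2^{k-1})/\tau_k=0$. In all other intervals the total injection equals $d_t$.

Prices are nonnegative and $\ell_t(\pi)=d_t^+-\pi d_t$. Hence, per day,
$$\mathbb E\,G\ge\mathbb E\sum_td_t^+=(2-2^{1-n})^n\ge2^{n-1}.$$

**The value of storage is small.** A total injection $x_t$ saves $\min\{x_t,d_t\}$ when $d_t\ge0$, and at most zero otherwise. The saving within a $k$-block is at most its net injection, which is at most
$$\sum_{j\le k}B_j+T_k\sum_{j>k}P_j\le2^{k+1}.$$
It is also at most the sum of the savings in its active sub-blocks.

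The saving in an active $k$-block is therefore bounded by $v_k$, where $v_0=1$ and $v_k=\min\{2^{k+1},\sum v_{k-1}\}$, the sum being over active sub-blocks. Let $r_k=2^{-k}\mathbb Ev_k$. Jensen's inequality, conditional on $\nu$, and $\mathbb E\nu=2$ give
$$r_k\le\mathbb E\min\{2,\nu r_{k-1}/2\}\le r_{k-1}-\Pr(\nu\ge6/r_{k-1})\le r_{k-1}-2^{-6/r_{k-1}}.$$

The $r_k$ decrease from $r_0=1$, so $n2^{-6/r_n}\le1$, that is, $r_n\le6/\log_2n$. Thus $\mathbb EV^*\le6\cdot2^n/\log_2n$ per day. Comparing this with the bound on $\mathbb EG$ proves the claim. ∎
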